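# The Price of Compact Iterates in Linear Approximate Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an $H$-step MDP with a generative model, in which $Q^\star$ is exactly linear in $d$ features and all features lie in the convex hull of $K$ anchor points. Interpolating between the anchors makes value iteration succeed with $\mathrm{poly}(K,H)$ samples, but each iterate is then a table of $K$ numbers. We show that in the worst case this table cannot be compressed by more than a factor $\widetilde O(H^2)$. For each fixed $\eta\in(0,1]$ there are such MDPs, with $d=O(\log^2K)$ and at most $K$ actions, on which every algorithm that sweeps backward once and keeps at most $c_\eta K/(H^2\log K)$ bits per timestep needs $\Omega((4-\eta)^H)$ samples. This holds for any function class, loss and sampling scheme. The base $4$ is optimal, since max-norm regression attains it with only $d$ weights. For $R$ sweeps, the same lower bound holds with $d=\mathrm{poly}(R,\log K)$ and a budget of $K^{\Omega(1/R)}/\mathrm{poly}(R,H)$ bits. In contrast, with $\widetilde O(dH)$ sweeps a linear programming method needs only $\widetilde O(d)$ bits per timestep and sweep, and $K\,\mathrm{poly}(d,H)$ samples.

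## 1 Introduction

Approximate value iteration (AVI) alternates between computing Bellman backups and summarizing them with a function approximator. The summary can enlarge the error, and least-squares summaries diverge on very small problems [Bai95; TV96]. Averagers avoid this [Gor95], but they store one value for each interpolation point.

Zanette, Lazaric, Kochenderfer and Brunskill [ZLKB19] sought an approximator that is both as compact as a linear model and as stable as an averager. Their algorithm, LAVIER, assumes only that $Q^\star$ is close to linear. If every feature is a convex combination of the features of $K$ anchors, it needs $\widetilde O(KH^5/\epsilon^2)$ samples. It does not, however, store $d$ weights. It stores $K$ anchor values, and $K$ may be far larger than $d$.

Later lower bounds show that, without few anchors or some other structure, *every* planner may need exponentially many samples [WAS21; WSG22]. They do not address the tractable case. When few anchors exist and $Q^\star$ has a short description, can some loss, regularizer or architecture make the iterates both short and stable?

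We prove that in the worst case none can, and we determine the exponential rate. Our model lets the algorithm do anything while it works on one timestep. It only limits the number of bits that are passed to other timesteps. With exactly linear $Q^\star$, convex anchors, constant accuracy and fixed $\eta$, the results are as follows.

| Sweeps | Bits per timestep and sweep | Samples | Source |
|---|---|---|---|
| one, backward | $\widetilde O(K)$ | $\widetilde O(KH^5)$ suffice | [ZLKB19] |
| one, backward | $\widetilde O(dH)$ | $\widetilde O(KH\,4^H)$ suffice | Thm. 2 |
| one, backward | $c_\eta K/(H^2\log K)$ | $\Omega((4-\eta)^H)$ needed | **Thm. 1** |
| $R$, any order | $K^{\Omega(1/R)}/\mathrm{poly}(R,H)$ | $\Omega((4-\eta)^H)$ needed | **Thm. 1** |
| $\widetilde O(dH)$ | $\widetilde O(d)$ | $K\,\mathrm{poly}(d,H)$ suffice | Thm. 2 |

The lower bounds are our main contribution. They use specially constructed features of dimension $\mathrm{poly}(R,\log K)$ and at most $K$ actions. The upper bounds combine known tools and show which parts of the lower bounds cannot be improved.

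In the hard instances $Q^\star_t$ has a very short description, but the *set* of functions compatible with the data does not. Any short summary of this set loses information, and the dynamics at the preceding timestep can be arranged so that the loss doubles the uncertainty.

## 2 Preliminaries

An MDP has a state space $\mathcal S$, a finite action set $\mathcal A$, a horizon $H\ge2$, an initial state $s_0$, and timestep-dependent rewards and transitions. A query $(t,s,a)$ to the generative model returns an independent sample of the reward and the next state. The planner knows the features $\phi_t:\mathcal S\times\mathcal A\to\mathbb R^d$ and the anchors. A deterministic policy $\pi$ is $\epsilon$-optimal if $V_1^\star(s_0)-V_1^\pi(s_0)\le\epsilon$. We write $[N]=\{1,\dots,N\}$.

We work in the most favorable case of [ZLKB19], with no approximation error and amplification factor at most one.

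**Assumption 1.** *Rewards and optimal action-values lie in $[0,1]$. For each $t$ there is a vector $w_t^\star$ with $Q_t^\star(s,a)=\phi_t(s,a)^\top w_t^\star$ for all $(s,a)$. For each $t$ there are at most $K$ anchor state-action pairs such that every $\phi_t(s,a)$ is a convex combination of their features.*

**Definition 1.** *An $(m,R)$-planner maintains a* record*, initially empty, and works in* visits*.*

1. *At the start of a visit it selects a timestep $t$ as a function of the record.*
2. *It makes any adaptive sequence of queries at timestep $t$, with unlimited computation and scratch memory. It may read the entire record. It may also keep unlimited private notes for later visits to the same timestep.*
3. *It ends the visit by appending $m$ bits to the record.*

*Each timestep is visited at most $R$ times, and the returned policy is a function of the record. All steps may use a shared random string. A* single-sweep *planner has $R=1$ and visits $H,H-1,\dots,1$ in this order.*

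AVI is a single-sweep planner whenever its iterates can be stored in $m$ bits. This covers linear models, trees, ensembles and neural networks, trained in any way. Methods that repeat fitted one-step backups $R$ times are $(m,R)$-planners, even if they consult all earlier iterates and keep a replay buffer for each timestep. A Monte Carlo rollout, on the other hand, uses one visit to every timestep it crosses.

## 3 Compactness and Error Amplification

### 3.1 Lower Bound for Compact Planners

**Theorem 1.** *Let $H\ge2$, $R\ge1$, $\eta\in(0,1]$, and let $N\ge2$ be even. Set $D=1$ for single-sweep planners and $D=2R$ for general $(m,R)$-planners. There is a finite family of MDPs with deterministic transitions that satisfy Assumption 1 and share their states, actions, features, anchors and initial state, with*

$$d=O\big(D^4\eta^{-4}\log^2N\big),\qquad |\mathcal A|=N^{2D-1}\le K=O\big(D\eta^{-2}N^{2D-1}\log N\big),$$

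*such that the following holds. If a planner of the given type always makes at most $n$ queries, and*

$$1\le m\le\frac{N}{50R^2H^2},\qquad n\le\frac{(4-\eta)^H}{100},$$

*then on some MDP of the family its policy fails to be $1/5$-optimal with probability at least $1/4$.*

For a single sweep $N=\Omega(\eta^2K/\log K)$, so the theorem applies to budgets of order $\eta^2K/(H^2\log K)$. For fixed $\eta$, this is within a factor $\widetilde O(H^2)$ of LAVIER's table.

### 3.2 Upper Bounds and the Threshold

**Theorem 2.** *Under Assumption 1, for $\epsilon,\delta\in(0,1/2)$, each of the following planners returns an $\epsilon$-optimal policy with probability at least $1-\delta$.*

*(a) LAVIER with rounding: a single sweep, $m=O(K\log(H/\epsilon))$, and $O(KH^5\epsilon^{-2}\log(KH/\delta))$ queries.*

*(b) AVI with max-norm regression: a single sweep, $m=O(d(H+\log(d/\epsilon)))$, and $O(KH4^H\epsilon^{-2}\log(KH/\delta))$ queries.*

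*(c) A cutting-plane method: $R=O(dH\log(dH/\epsilon))$, $m=O(d\log(dH/\epsilon))$, and $K\,\mathrm{poly}(d,H,1/\epsilon,\log(K/\delta))$ queries.*

Part (a) is the guarantee of [ZLKB19] with the bits counted. Part (b) shows that the base $4$ in Thm. 1 cannot be increased. Part (c) shows that some limit on the number of visits is necessary.

**Corollary 1.** *Fix an integer $c\ge4$, take $\epsilon=\delta=1/5$, and let $H\to\infty$.*

1. *There are $d=O(\log^6H)$ and $K=\widetilde\Theta(H^c)$ for which the minimax sample complexity of single-sweep planners under Assumption 1 is $4^{(1+o(1))H}$ throughout the range $H\log^7H\le m\le H^{c-2}/25$. It is polynomial in $H$ once $m$ exceeds a constant times $K\log H$.*
2. *For any $R\le H/\log^2H$ there is a family with $d=O(R^4\log^2H)$ on which LAVIER needs $H^{O(R)}=2^{o(H)}$ queries, while every $(H^c,R)$-planner needs more than $3^H/100$.*

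In the first statement, enlarging the approximator from a linear model to nearly a full table does not change the exponential rate at all. The second statement, together with Thm. 2(c), separates compact dynamic programming with few sweeps from compact linear programming.

Multi-step backups of bounded length do not remove the exponential dependence either.

**Corollary 2.** *Let each visit query a window of $W$ consecutive timesteps, with private notes attached to the window and each timestep covered by at most $R$ visits. Then Thm. 1, with $D=2R$ and the same bounds in terms of $H$, holds for MDPs of horizon $W(H-1)+1$.*

## 4 Anchor Points That Cannot Be Forgotten

We first describe the idea for $D=1$, ignoring small errors. A candidate for $Q_t^\star$ is a pair $(y,z)$. The anchors are divided into $N$ groups. Up to scale and a common offset, the candidate vanishes outside group $y$, and inside that group it takes values $\pm1$ that encode $z$.

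The data at timestep $t$ leave $N$ candidates $(y,F(y))$, where $F$ is a random table. Over these candidates each anchor takes values either in $\{0,1\}$ or in $\{-1,0\}$. Each anchor is thus confined to an interval of length one, and a table of anchor values can remember which interval.

The dynamics at timestep $t-1$ use only the group of the true candidate. A short record says almost nothing about $F$ on this group, so these anchors may be $+1$ or $-1$. The relevant intervals now have length two. The construction turns this uncertainty about $z$ into uncertainty about the group at timestep $t-1$, at twice the scale, and repeats.

### 4.1 Features

Let $\kappa=\eta/16$, $N'=N^{2D+1}$ and $\mathcal X=[N]^{2D-1}\times[N']$. Candidates are strings $x\in\mathcal X$. A set of strings is *narrow* if any two distinct members first differ at an odd position. For a matrix $M$ we write $M_x$ for column $x$, and $\Delta_K$ for the set of distributions on its $K$ rows.

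**Lemma 1.** *There is a matrix $M\in[-1,1]^{K\times\mathcal X}$ of rank $O(D^4\kappa^{-4}\log^2N)$, with $N^{2D-1}\le K=O(D\kappa^{-2}N^{2D-1}\log N)$, such that:*

1. *one row, called row $0$, is identically $-1$;*
2. *on any narrow set of columns, each row varies by at most $1+\kappa$;*
3. *for each $x\in\mathcal X$ there is $\theta^x\in\Delta_K$ with $\theta^x\cdot M_x\ge1-\kappa$, and with $\theta^x\cdot M_{x'}\le-1+\kappa$ whenever $x'$ first differs from $x$ at an even position.*

Factor $M_{kx}=\psi_k^\top\omega_x$ in dimension $\operatorname{rank}M$. Let $\mathcal A=[N]^{2D-1}$ and $\mathcal S=(\Delta_K)^{\mathcal A}$, so that a state $s$ assigns a distribution $s_a$ on rows to each action $a$. Let $\chi(a)=\pm1$ be the parity of the first symbol of $a$. Define

$$\phi_1(s,a)=(1,\chi(a),0,\dots,0),\qquad \phi_t(s,a)=\Big(1,\sum_ks_{a,k}\psi_k\Big)\quad(t\ge2).$$

For $t\ge2$, anchor $k$ is any fixed pair $(s,a)$ for which $s_a$ is the point mass $e_k$. For $t=1$, two anchors suffice. The initial state is arbitrary.

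### 4.2 Dynamics

Draw $x_1,\dots,x_{H+1}$ independently and uniformly from $\mathcal X$, and write $x_t=(y_t^1,z_t^1,\dots,y_t^D,z_t^D)$. Each timestep $t\in[H]$ has random tables $F_{t,j}$, $G_{t,j}$ for $j\in[D]$, and $E_t$. Each table has one *planted* entry:

$$F_{t,j}(y_t^1,\dots,y_t^j)=z_t^j,\qquad G_{t,j}(z_{t+1}^1,\dots,z_{t+1}^{j-1})=y_{t+1}^j,\qquad E_t(y_t^1,\dots,y_t^D)=z_{t+1}^D.\tag{1}$$

In each equation we call the arguments the table's *address* and the right-hand side its *target*. All other entries are independent and uniform on the alphabet of the target. The table $G_{t,1}$ has a single entry.

Write an action as $a=(y^1,\dots,y^D,z^1,\dots,z^{D-1})$ and define two strings in $\mathcal X$:

$$\begin{aligned}\mathrm{out}_t(a)&=\big(y^1,F_{t,1}(y^1),\ \dots,\ y^D,F_{t,D}(y^1,\dots,y^D)\big),\\ \mathrm{in}_t(a)&=\big(G_{t,1},z^1,\ G_{t,2}(z^1),z^2,\ \dots,\ G_{t,D}(z^1,\dots,z^{D-1}),E_t(y^1,\dots,y^D)\big).\end{aligned}$$

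For $D=1$ these are $(y,F_{t,1}(y))$ and $(G_{t,1},E_t(y))$. The range of $\mathrm{out}_t$ is narrow. If $E_t$ is injective, then $\mathrm{in}_t(a)$ and $\mathrm{in}_t(a')$ first differ at an even position whenever $a\ne a'$. By (1), the action $a_t^\circ=(y_t^1,\dots,y_t^D,z_{t+1}^1,\dots,z_{t+1}^{D-1})$ satisfies

$$\mathrm{out}_t(a_t^\circ)=x_t,\qquad \mathrm{in}_t(a_t^\circ)=x_{t+1}.\tag{2}$$

For $g:\mathcal A\to[-1+\kappa,1-\kappa]$, define a state $s[t,g]$ by

$$s[t,g]_a=\lambda_a\theta^{\mathrm{in}_t(a)}+(1-\lambda_a)e_0,$$

where $\lambda_a\in[0,1]$ is chosen so that $s[t,g]_a\cdot M_{\mathrm{in}_t(a)}=g(a)$. Lem. 1 guarantees that this is possible.

Let $\rho=2(1-\kappa)/(1+\kappa)$ and $\sigma_t=\rho^{2-t}/8$. A query $(t,s,a)$ is answered as follows.

- **Timestep $H$.** The reward is Bernoulli with mean $1/4+\sigma_H\,s_a\cdot M_{x_H}$.
- **Timesteps $1<t<H$.** Let $h(a')=s_a\cdot M_{\mathrm{out}_t(a')}$ and $\bar h=(\max h+\min h)/2$. The reward is $\sigma_t(1+\bar h)$ and the next state is $s[t,\rho(h-\bar h)]$. This is well defined because Lem. 1 gives $|h-\bar h|\le(1+\kappa)/2$.
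- **Timestep $1$.** The reward is $0$. The next state is $s[1,g]$, where $g(a')=(1-\kappa)\chi(a)(-1)^{f(a')}$ and $f(a')$ is the last symbol of $\mathrm{out}_1(a')$.

For $t<H$, the answers at timestep $t$ depend only on the tables of timestep $t$. Let $\zeta=(-1)^{z_1^D}$.

**Lemma 2.** *If every $E_t$ is injective, the MDP satisfies Assumption 1, and $V_1^\star(s_0)-Q_1^\star(s_0,a)>1/5$ whenever $\chi(a)\ne\zeta$.*

### 4.3 What a Short Record Retains

Consider $H$ players, where player $t$ sees only the tables of timestep $t$. They write $m$-bit messages on a common board. The board determines who speaks next, and at the end it determines a guess of $\zeta$.

**Lemma 3.** *Suppose either that $D=R=1$ and the players speak in the order $H,\dots,1$, or that $D=2R$ and each player speaks at most $R$ times. Then the guess is correct with probability at most*

$$\frac12+RH\sqrt{\frac{m\ln2}{2N}}.$$

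With fewer than about $4^H$ queries, the signal in the final rewards is undetectable. The planner is then a protocol of this kind, and Thm. 1 follows. All proofs are in the appendices.

## 5 Conclusion

**Related work.** The classical divergence examples concern particular update rules [Bai95; TV96]. Gordon [Gor95] related the stability of fitted value iteration to max-norm nonexpansion, and Munos and Szepesvári [MS08] bounded its error through the inherent Bellman error. Perdomo et al. [PKBK22] characterize when fitted Q-iteration and other linear estimators succeed at offline policy evaluation. Xie and Jiang [XJ21] and Amortila et al. [ACK24] control amplification under coverage assumptions on a data distribution. We know of no earlier lower bound that applies to all compact approximators on linearly realizable problems with few anchors.

The lower bounds of [DKWY20; WAS21; WSG22; WFK21] apply to all algorithms in their settings, so they cannot distinguish value iteration from other methods. We borrow nearly orthogonal features from [DKWY20]. We borrow geometrically shrinking values, hidden by noise in the last reward, from [WAS21].

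The communication argument adapts pointer chasing [NW93] and round elimination [MNSW98; SV08]. Locating the common point of the ranges of $\mathrm{out}_{t+1}$ and $\mathrm{in}_t$ is an instance of the clique versus independent set problem [Yan91]. The new step is to embed a chain of such problems in Bellman equations, so that each unsolved problem doubles the uncertainty. Trade-offs between memory and samples are known in supervised learning [Raz16; SSV19].

For the upper bounds, max-norm projection was used in [GKP01]. Thm. 2(c) solves the approximate linear program [dFV03] with constraints only at the anchors, a relaxation studied in [LBS18; SS20].

**Future work.** Our features are chosen adversarially, and natural geometries such as the Euclidean ball may admit compact stable iterates. We do not know whether the lower bound holds with a constant number of actions. The exact trade-off between bits and sweeps also remains open.

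## A Technical Tools

Information is measured in nats. We use the Hoeffding and Chernoff bounds, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. The next proposition is a standard form of Shearer's inequality.

**Proposition 1.** *Let $X=(X_1,\dots,X_k)$ have independent entries, and let $\mu$ be an $m$-bit function of $X$. Let $J$ be independent of $X$, and let $S(J)\subseteq[k]$ contain each index with probability at most $p$. Then $I(\mu;J,X_{S(J)})\le pm\ln2$.*

*Proof.* For a fixed set $S$, the chain rule and the independence of the entries give

$$I(\mu;X_S)=\sum_{i\in S}I(\mu;X_i\mid X_{S\cap[i-1]})\le\sum_{i\in S}I(\mu;X_i\mid X_{[i-1]}).$$

Averaging over $J$ yields $I(\mu;X_{S(J)}\mid J)\le p\,I(\mu;X)\le pm\ln2$. Finally, $I(\mu;J)=0$. □

**Proposition 2** ([Grü60])**.** *A half-space whose interior does not contain the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.*

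**Proposition 3.** *If $\|\widehat Q_t-Q_t^\star\|_\infty\le e_t$ for all $t$, then the greedy policy is $(2\sum_te_t)$-optimal.*

*Proof.* The loss of a policy is the expected sum of $V_t^\star(s_t)-Q_t^\star(s_t,a_t)$ along its trajectory. For the greedy policy, each term is at most $2e_t$. □

## B Proof of Lemma 1

Let $\gamma=\kappa/4$.

**A set system.** Put $q=\lceil2/\gamma\rceil$ and $\ell=\lceil12\gamma^{-1}\ln N'\rceil$. Draw $N'$ independent uniform words from $[q]^\ell$. By the Chernoff bound, two of them agree in more than $\gamma\ell$ positions with probability at most $e^{-\gamma\ell/6}\le(N')^{-2}$. Hence there is a choice in which no pair does.

Identify each word with its graph in $[\ell]\times[q]$. This gives sets $S_z\subseteq[L]$ for $z\in[N']$, each of size $\ell$, with pairwise intersections of size at most $\gamma\ell$. Here $L=q\ell=O(D\gamma^{-2}\log N)$. Let $\xi(k,z)=1$ if $k\in S_z$, and $\xi(k,z)=-1$ otherwise.

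**An ideal matrix.** Index the rows by $(v,k)\in[N]^{2D-1}\times[L]$. Write $x_{\le j}$ for the prefix of length $j$ and $x_{\rm last}$ for the last symbol. Define

$$M^0_{(v,k),x}=\sum_{j=1}^{2D-2}(-1)^j\,\mathbb 1[v_{\le j}=x_{\le j}]+\mathbb 1[v=x_{\le2D-1}]\,\xi(k,x_{\rm last}).\tag{3}$$

This equals $\xi(k,x_{\rm last})$ if $v$ is a prefix of $x$. Otherwise it equals $0$ or $-1$, according to whether $v$ and $x$ first differ at an odd or an even position.

Fix a narrow set and a row $(v,k)$. If no member has prefix $v$, the row takes values in $\{-1,0\}$. If a member $x$ has prefix $v$, every other member first differs from $x$, and hence from $v$, at an odd position. The row is then $0$ except at $x$. In both cases it varies by at most $1$.

Let $\theta^x$ be uniform on the rows $(x_{\le2D-1},k)$ with $k\in S_{x_{\rm last}}$. Then $\theta^x\cdot M^0_x=1$. Suppose $x'$ first differs from $x$ at an even position. If this position is less than $2D$, then $\theta^x\cdot M^0_{x'}=-1$. If it is $2D$, then $\theta^x\cdot M^0_{x'}\le-1+2\gamma$.

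**Reducing the rank.** There are at most $N^{2D}$ strings over $[N]$ of length at most $2D-1$. Assign to each a normalized random sign vector in dimension $d_0=O(D^3\gamma^{-2}\log N)$. By Hoeffding's inequality and a union bound, these can be chosen so that distinct vectors have inner product at most $\gamma/(2D)$ in absolute value.

Replace each indicator in (3) by the inner product of the two corresponding vectors, and call the result $M'$. It is within $\gamma$ of $M^0$ in every entry. Each term of the sum has rank at most $d_0$, and the final term has rank at most $Ld_0$.

Let $M=M'/(1+\gamma)$, and append the constant row $-1$. The entries lie in $[-1,1]$, and the original rows are within $2\gamma$ of $M^0$. On a narrow set each row varies by at most $1+2\gamma$. The two bounds in property 3 hold with $1-2\gamma$ and $-1+4\gamma$. Finally, $K=N^{2D-1}L+1$ and $\operatorname{rank}M\le(2D+L)d_0+1$, as claimed. □

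## C Proof of Lemma 2

Let $s'=s[t,g]$. By (2), $s'_{a_t^\circ}\cdot M_{x_{t+1}}=g(a_t^\circ)$. For $a'\ne a_t^\circ$, the string $x_{t+1}$ first differs from $\mathrm{in}_t(a')$ at an even position. Lem. 1 then gives $s'_{a'}\cdot M_{x_{t+1}}\le-1+\kappa\le g(a_t^\circ)$. Therefore

$$\max_{a'}\ s[t,g]_{a'}\cdot M_{x_{t+1}}=g(a_t^\circ).\tag{4}$$

Let $b_H=1/4$ and $b_t=b_{t+1}+\sigma_t$. We claim that for $2\le t\le H$,

$$Q_t^\star(s,a)=b_t+\sigma_t\,s_a\cdot M_{x_t}=\phi_t(s,a)^\top(b_t,\sigma_t\omega_{x_t}).$$

This holds at $t=H$ by definition. If it holds at $t+1$, then (4) and $\sigma_t=\rho\sigma_{t+1}$ give

$$Q_t^\star(s,a)=\sigma_t(1+\bar h)+b_{t+1}+\sigma_{t+1}\rho\big(h(a_t^\circ)-\bar h\big)=b_t+\sigma_th(a_t^\circ).$$

By (2), $h(a_t^\circ)=s_a\cdot M_{x_t}$, which proves the claim.

At timestep $1$, equation (4) gives $Q_1^\star(s,a)=b_2+\sigma_2(1-\kappa)\zeta\chi(a)$. This is linear in $\phi_1$, and its gap is $(1-\kappa)/4>1/5$.

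Since $\kappa\le1/16$, we have $\rho\ge3/2$, so $\sum_{t\ge2}\sigma_t\le3/8$. All action-values therefore lie in $[1/8,3/4]$. The rewards before timestep $H$ lie in $[0,1/4]$. The anchor condition holds by the definition of the features. □

## D Proof of Lemma 3

Call a list of speakers *admissible* if it is an initial segment of an order allowed by the lemma. We remove the messages one at a time, revealing a few hidden symbols in exchange for each.

**Exposed symbols.** To each admissible list we associate lengths $p_1,\dots,p_{H+1}$, and we call the first $p_t$ symbols of $x_t$ *exposed*. All lengths start at $0$. When player $t$ speaks, they change in two steps.

1. If $p_t$ is odd, increase it by one. If $p_{t+1}$ is even, increase it by one.
2. Increase $p_t$ by one. If $p_{t+1}<2D-1$, increase $p_{t+1}$ by one.

Just before player $t$ speaks, $p_t\le2D-2$. Indeed, in a single sweep $p_t=0$. In the other case only players $t$ and $t-1$ change $p_t$. They have spoken at most $2R-1$ times, and each time added at most two.

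It follows that no length ever exceeds $2D-1$. The last symbol of a string is thus never exposed, and $\zeta$ is uniform given the exposed symbols. Moreover, (1) shows that if a table's target is exposed, then so is its whole address.

**The induction.** Take an admissible list $\Sigma$ and values $u$ of its exposed symbols. Let $v(\Sigma,u)$ be the best success probability, conditioned on $u$, of a protocol that starts from an empty board and whose speakers extend $\Sigma$ admissibly. The protocol may depend on $u$. Since the input distribution is fixed, public and private randomness do not help. With $\beta=\sqrt{m\ln2/(2N)}$, we prove by downward induction on $|\Sigma|$ that

$$v(\Sigma,u)\le\tfrac12+(RH-|\Sigma|)\beta.\tag{5}$$

A protocol that sends no message succeeds with probability $1/2$. This covers the case $|\Sigma|=RH$.

Otherwise, take a deterministic protocol whose first speaker is $t$. Condition on $u$ and on any values of the symbols exposed in step 1. Let $X$ be the collection of entries of player $t$'s tables, let $\mu=\mu(X)$ be the first message, and let $J$ denote the symbols exposed in step 2. Call a table of player $t$ *open* if its target is unexposed after step 1. We establish three facts.

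*(i) $X$ has independent entries and is independent of $J$.* The addresses of player $t$ consist of odd symbols of $x_t$ and non-final even symbols of $x_{t+1}$. Fix all of these symbols, which include $J$. The targets of the open tables are distinct symbols outside this collection, so they are still independent and uniform. The open tables are therefore uniformly random. Each remaining table is uniform except for a known value at a known address. This product law does not depend on the values we fixed.

*(ii) The address of every open table contains a symbol of $J$.* After step 1, $p_t$ is even and at most $2D-2$, and $p_{t+1}$ is odd. If $F_{t,j}$ is open, then $2j>p_t$, so its address contains symbol $p_t+1$ of $x_t$. So does the address of $E_t$. If $G_{t,j}$ is open, then $p_{t+1}+1\le2j-2\le2D-2$. Its address contains symbol $p_{t+1}+1$ of $x_{t+1}$, which step 2 exposes.

Let $Y$ consist of the entries of open tables whose index agrees with $J$.

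*(iii) Given $(J,Y)$, the collection $X$ is independent of the strings and of the other players' tables.* The planted entries of the open tables all lie in $Y$. Every entry outside $Y$ is either a known constant or an independent uniform symbol.

By (ii), each entry of $X$ belongs to $Y$ with probability at most $1/N$. By (i), Prop. 1 and Pinsker's inequality,

$$\mathrm{TV}\big(\mathrm{Law}(J,Y,\mu),\ \mathrm{Law}(J,Y)\otimes\mathrm{Law}(\mu)\big)\le\beta.\tag{6}$$

For each value of $J$, define a new protocol as follows. Draw $\mu'$ publicly from the law of $\mu$. Player $t$ keeps $Y$ and privately redraws the other entries of $X$ from their conditional law given $(J,Y,\mu=\mu')$. If this event has probability zero, the player chooses them arbitrarily. The players then continue the original protocol as though $\mu'$ had been written, with player $t$ using the redrawn tables.

By (iii), the original and the new experiment arise by applying the same random map to the two distributions in (6). Their success probabilities therefore differ by at most $\beta$.

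For each value of $J$, the new protocol is one of those counted in $v(\Sigma t,u')$, where $\Sigma t$ is $\Sigma$ followed by $t$ and $u'$ lists all symbols now exposed. The induction hypothesis gives (5). Taking $\Sigma$ to be empty proves the lemma. □

## E Proof of Theorem 1 and Its Corollaries

The family consists of the MDPs of Sect. 4 in which every $E_t$ is injective. Its parameters are given by Lem. 1, and it satisfies Assumption 1 by Lem. 2.

Run the planner on the random MDP of Sect. 4, without conditioning on injectivity. We compare this with a *null* experiment in which all rewards at timestep $H$ are $\mathrm{Ber}(1/4)$.

In the null experiment, player $t$ can simulate any visit to timestep $t$ from its tables, the record and random coins. It can also recompute the private notes. The planner is therefore a protocol as in Lem. 3, whose guess is $\chi(\widehat a)$ for the returned first action $\widehat a$. It succeeds with probability at most

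$$\tfrac12+\sqrt{\ln2/100}<\tfrac12+\tfrac1{12}.$$

Next we bound the distance between the experiments. We have $\rho^2\ge4(1-2\kappa)^2\ge4-\eta$, and hence $\sigma_H^2\le(4-\eta)^{-H}/4$. Also $\mathrm{KL}(\mathrm{Ber}(1/4+\alpha)\,\|\,\mathrm{Ber}(1/4))\le16\alpha^2/3$. For fixed tables and strings, the chain rule and Pinsker's inequality bound the total variation distance by

$$\sqrt{8n\sigma_H^2/3}\le\sqrt{1/150}<\tfrac1{12}.$$

Thus $\chi(\widehat a)\ne\zeta$ with probability at least $1/3$ in the real experiment.

Each $E_t$ is marginally a uniform map from $[N]^D$ to $[N']$. So some $E_t$ fails to be injective with probability at most $HN^{2D}/(2N')=H/(2N)$. This is at most $1/200$, because $N\ge50H^2$.

Consequently, some MDP of the family has $\Pr[\chi(\widehat a)\ne\zeta]\ge1/3-1/200>1/4$. Since $V_1^\pi(s_0)\le Q_1^\star(s_0,\widehat a)$, Lem. 2 completes the proof. □

**Proof of Corollary 1.** For the first statement, apply Thm. 1 with $D=1$, $N=2H^c$ and $\eta=1/\log H$, together with Thm. 2(a) and (b). For the second, take $D=2R$, $N=50H^{c+4}$ and $\eta=1$, and use Thm. 2(a). □

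**Proof of Corollary 2.** After each timestep $t<H$, insert $W-1$ idle timesteps with the features of timestep $t+1$. At an idle timestep, the pair $(s,a)$ earns no reward and moves to the state that assigns $s_a$ to every action. Each idle timestep then has the same optimal action-value function as the next original timestep, and its answers do not depend on the tables. Every window contains exactly one original timestep, whose player simulates the visit. The rest of the proof is unchanged. □

## F Proof of Theorem 2

At each timestep, restrict attention to the span of the features. Choose a basis of maximum volume among the anchor features, that is, a barycentric spanner [AK04]. By Cramer's rule, every anchor has coordinates in $[-1,1]$ in this basis, and by convexity so does every feature. The coordinates of $w_t^\star$ are the values of $Q_t^\star$ at the basis anchors, so they lie in $[0,1]$. We write the proof for spans of dimension $d$, since smaller spans only improve the bounds.

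For (a) and (b), take $\lceil2\tau^{-2}\ln(2KH/\delta)\rceil$ samples at each anchor, where $\tau$ is chosen below. By Hoeffding's inequality, with probability at least $1-\delta$, every empirical mean of the reward plus $V_{t+1}^\star$ is within $\tau$ of its expectation. Let $e_t=\|\widehat Q_t-Q_t^\star\|_\infty$, with $e_{H+1}=0$. On this event, the empirical backups of $\widehat Q_{t+1}$ are within $e_{t+1}+\tau$ of $Q_t^\star$ at every anchor.

**(a)** Clip the $K$ backups to $[0,1]$, round them to precision $\tau$, and record them. Define $\widehat Q_t$ by interpolation with weights of minimum $\ell_1$-norm. This norm is at most $1$, so $e_t\le e_{t+1}+2\tau$. By Prop. 3, $\tau=\epsilon/(4H^2)$ suffices.

**(b)** Choose $w\in[0,1]^d$ to minimize the largest deviation from the backups over the anchors. Round its coordinates to precision $\tau/d$ and record them.

The deviation of $w_t^\star$ is at most $e_{t+1}+\tau$, and so is that of $w$. The two linear functions therefore differ by at most $2(e_{t+1}+\tau)$ at the anchors, and by convexity everywhere. Thus $e_t\le2e_{t+1}+3\tau$, which gives $2\sum_te_t\le12\tau2^H$. Take $\tau=\epsilon2^{-H}/12$.

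**(c)** Let $\gamma=\epsilon/(8d^2H^3)$. The planner maintains a polytope $P$ of weight sequences, initially $[-1,2]^{dH}$, which can be recomputed from the record. Each sweep tests the centroid $w$ of $P$.

For anchor $i$ at timestep $t$, let $\phi_i$ be its feature and $r_i$ its mean reward. Let $\nu_i$ be the expected next feature under the action that is greedy for $w_{t+1}$, with $\nu_i=0$ at $t=H$. Define

$$\ell_i(v)=\phi_i^\top v_t-r_i-\nu_i^\top v_{t+1}.$$

Then $\ell_i(w)$ is the Bellman residual of $w$ at this anchor, and $\ell_i(w^\star)\ge0$.

Using fresh samples, estimate and round the coefficients of $\ell_i$ to accuracy $\gamma/(5d)$. The resulting $\widehat\ell_i$ is within $\gamma$ of $\ell_i$ on $[-1,2]^{dH}$. With $O(d^2\gamma^{-2}\log(dKHR/\delta))$ samples per anchor and visit, this holds in all visits with probability at least $1-\delta$.

If some anchor has $\widehat\ell_i(w)<-2\gamma$, the visit records one such $\widehat\ell_i$, using $O(d\log(d/\gamma))$ bits. After the sweep there are two cases.

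- If some $\widehat\ell_i$ was recorded, intersect $P$ with $\{v:\widehat\ell_i(v)\ge-2\gamma\}$.
- Otherwise *accept* $w$, and intersect $P$ with $\{v:\mathbf 1^\top v\le\mathbf 1^\top w\}$.

Stop after $R=\lceil3dH\ln(3d/\gamma)\rceil$ sweeps, or earlier if $P$ has no interior.

Let $Z$ be the cube of side $\gamma/d$ centered at $w^\star$. Every $\ell_i$ is at least $-\gamma$ on $Z$, so cuts of the first kind remove no point of $Z$. By Prop. 2, the final volume of $P$ is less than that of $Z$. Hence a cut of the second kind removed a point of $Z$. The accepted point $\widehat w$ with the smallest coordinate sum therefore satisfies

$$\mathbf 1^\top(\widehat w-w^\star)\le H\gamma/2.$$

Since $\widehat w$ was accepted, its Bellman residuals at the anchors are at least $-3\gamma$. Backward induction and convexity give $\phi_t^\top\widehat w_t\ge Q_t^\star-3\gamma(H+1-t)$ everywhere. In particular, every coordinate of $\widehat w-w^\star$ is at least $-3\gamma H$. Together with the bound on their sum, this shows that every coordinate has absolute value at most $4\gamma dH^2$.

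Hence $\|\phi_t^\top\widehat w_t-Q_t^\star\|_\infty\le4\gamma d^2H^2$ for all $t$. By Prop. 3, the greedy policy loses at most $8\gamma d^2H^3=\epsilon$. □
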